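# LOWER BOUNDS FOR THREE-POINT METHODS WITH AN ORACLE THAT MISSES IMPROVEMENTS, AND THE VALUE OF OVERRULING IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study smooth strongly convex minimization in dimension $n\ge25$ with a comparison oracle that accepts an improvement of size $t$ with probability $\rho(t)$ and otherwise keeps the current point. The stochastic three-point method (STP) always continues from the oracle's reply. For every nondecreasing $\rho$, we prove a lower bound for all comparison-based methods with this property. For halving the error, STP attains the bound up to a factor of the condition number and constant factors in the parameters.

We then let a method overrule the oracle $R$ times, that is, continue from a point of its own choice. Here the condition number is fixed and at least 3, the initial gap is at most 1, and the accuracy $\varepsilon$ is small. For a sigmoid oracle with known bias $\delta\ge0$, at least $\Omega(ne^{\delta})$ calls are needed unless $R=\Omega(n^2/\varepsilon^2)$, while unlimited overruling gives $O(n^2/\varepsilon^2+\log^2(2+\delta))$ calls. For $\rho(t)=t^\beta/(1+t^\beta)$ with $0<\beta\le2$, and with two-point comparisons allowed, the optimal number of calls is $\Theta\big(n\,(n/(\varepsilon\min\{R+1,\sqrt n\}))^\beta\big)$ for every $R$.

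**Keywords:** zero-order optimization · stochastic three-point method · comparison oracle · lower bounds · human feedback

## 1 INTRODUCTION

A user who is offered a better option may fail to notice it and keep the old one. The paper (Anonymous, n.d.), called *the source* below, analyses STP (Bergou et al., 2020) under three oracles of this kind. In the strongly convex case its bounds equal the exact-oracle bound times a factor depending on the oracle. The factor is $1/p$ for a constant acceptance probability $p$, is $2$ for a sigmoid, and is $(1+e^{\sigma^2/2+\delta})^2$ for a sigmoid with noise. We ask how far such factors can be reduced by any method.

Lower bounds for comparisons are well studied. For exact comparisons, counting reply sequences gives $\Omega(n\log(1/\varepsilon))$ (Teytaud & Gelly, 2006), and Lobanov (2026) gives an accelerated method with matching lower bounds in several regimes. For a symmetric oracle with advantage $|t|^p$ at difference $t$, Jamieson et al. (2012) place the complexity between $n\varepsilon^{-2p}$ and $\widetilde O(n^{1+2p}\varepsilon^{-2p})$. Other symmetric noise models are treated in (Saha et al., 2022), (Chayti et al., 2026) and (Chen et al., 2026). With noisy function values the optimal order is $n^2/\varepsilon^2$ (Shamir, 2013).

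In these works the method chooses all compared points. In the source, one of them is the option the user currently holds, and it changes only with the user's consent. The closest restriction we know is elitism in black-box complexity. Doerr & Lengler (2015) show that it can be exponentially costly for memory-restricted algorithms on discrete problems. We show that, with the source's oracle, it can be exponentially costly on well-conditioned convex functions with unlimited memory.

The reason is a budget. A method needs about $n$ accepted moves to learn where the minimizer is. If it never undoes a move, their gains add up to at most the initial gap. Most gains must therefore be small, and small gains are the ones the oracle misses.

### 1.1 Contributions

**Methods that never overrule the oracle.** Theorem 3 is a lower bound for every nondecreasing $\rho$ and every condition number. Theorem 4 is a corresponding upper bound for STP. Together they identify the optimal oracle factor for all three oracles of the source as $1/\rho(0+)$, for a bounded condition number and the parameter range in Corollary 5.

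**Methods that overrule the oracle.** For a fixed condition number of at least 3, we find two different behaviours:

- For the source's sigmoid with a deterministic bias $\delta$, the factor $e^\delta$ persists until the number of overrules reaches order $n^2/\varepsilon^2$ (Theorem 6).
- For a sensitivity that vanishes like $t^\beta$, with $0<\beta\le2$, the first $R\le\sqrt n$ overrules save a factor of order $R^\beta$, and further ones save at most a constant factor (Theorem 7).

## 2 PROBLEM STATEMENT

### 2.1 Notation

The norm is Euclidean and $\log$ is natural. The *gap* of $x$ is $f(x)-f^*$, and the *gain* of a move from $x$ to $y$ is $f(x)-f(y)$. Positive constants $c,C$ may change between occurrences and are absolute unless a dependence is indicated. We set $1/0=\infty$.

### 2.2 Assumptions

**Assumption 1.** We have $n\ge25$. The function $f:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\lambda$-strongly convex, and the given starting point $x^0$ has gap at most $r_0$. The accuracy satisfies $0<\varepsilon\le r_0/2$.

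We write $\kappa=L/\lambda$, $J=\lceil\log_2(r_0/\varepsilon)\rceil$ and $F_j=2^j\varepsilon$.

**Assumption 2.** The sensitivity $\rho:\mathbb R\to[0,1]$ is nondecreasing, and $\rho(t)=0$ for $t\le0$.

Both assumptions hold throughout. We write $p_0=\rho(0+)$.

### 2.3 The model under consideration

A *call* consists of a center $x$ and either two challengers $x\pm d$ or one challenger $x+d$. The oracle returns a challenger $y$ with probability $\rho(f(x)-f(y))$ and otherwise returns $x$, using fresh randomness each time. By convexity, at most one challenger has positive gain.

For $t>0$, the source's three oracles are
$$\rho(t)=p,\qquad \rho(t)=\frac1{1+e^{-t}},\qquad \rho(t)=\mathbb E\,\frac1{1+e^{\xi+\delta-t}}. \tag{1}$$
We take $\delta$ to be constant and $\xi$ to be independent and identically distributed across calls, centered and $\sigma$-sub-Gaussian.

A *method* knows $n,\lambda,L,r_0,\varepsilon$ and $\rho$, and learns about $f$ only from replies. It may be randomized, remember everything, and output any point $\hat x$. A call is an *overrule* if its center differs from the previous reply, or from $x^0$ for the first call. Overrules divide the calls into *runs*, and $f$ is nonincreasing along each run.

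Let $K_R(\varepsilon)$ be the least $K$ such that some method, always making at most $K$ calls and $R$ overrules, satisfies
$$\mathbb P\big(f(\hat x)-f^*\le\varepsilon\big)\ge\tfrac12$$
for every $f$ in Assumption 1. By Markov's inequality, our lower bounds also apply to an expected gap of $\varepsilon/2$.

STP has $R=0$ and uses $d=\alpha_ks_k$. We take $s_k$ uniform on the unit sphere.

## 3 METHODS THAT NEVER OVERRULE THE ORACLE

The complexity is governed by
$$\Psi(m,\kappa,F)=\sup_{0<t\le F}\ \rho(t)\,(1+\kappa t/F)^{-m}. \tag{2}$$
For $m$ of order $n$, the second factor reflects how rarely a blind proposal gains $t$. The first is the probability that such a gain is noticed.

### 3.1 The lower bound

**Theorem 3.** The following bounds hold, already for quadratic functions:

(a) $\displaystyle K_0(\varepsilon)\ge\frac{n}{50\,\Psi(n/10,\kappa,2\varepsilon)}$.

(b) $\displaystyle K_0(\varepsilon)\ge\frac{n\log(F/\varepsilon)}{6\,\Psi(n/10,1,F)}$ for every $F\in[2\varepsilon,r_0]$.

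The proof is in Appendix A.1. It extends the counting argument of (Teytaud & Gelly, 2006) by charging each accepted move for its gain.

### 3.2 The selection of stepsizes

The stepsize in the source's Theorem 19 uses $f(x^k)-f^*$. The following schedule needs no function values.

**Theorem 4.** There is a schedule of possibly random stepsizes, independent of $f$ and of the replies, with which STP reaches gap $\varepsilon$ with probability at least $3/4$ in
$$\sum_{j=0}^{J-1}\left\lceil\frac{60\,(8n\kappa+3\log(j+2))}{\Psi(n,\kappa,F_j/8)}\right\rceil \tag{3}$$
calls.

The proof is in Appendix A.2. For $r_0=2\varepsilon$, the bound is $O(n\kappa/\Psi(n,\kappa,\varepsilon/8))$. It differs from Theorem 3(a) by a factor $O(\kappa)$ and by constants in the arguments of $\Psi$.

### 3.3 Consequences for particular oracles

The oracles in (1) notice arbitrarily small gains with probability at least $p_0$. To include a user who does not, we also consider a sigmoid in the logarithm of the gain:
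$$\rho(t)=\frac{t^\beta}{1+t^\beta}\quad(t>0),\qquad 0<\beta\le2. \tag{4}$$

**Corollary 5.** Let $r_0\le n/15$. For each oracle in (1),
$$c\,\frac{nJ}{p_0}\le K_0(\varepsilon)\le C\,\frac{(n\kappa+\log J)J}{p_0}.$$
For the oracle (4),
$$c_\beta\,n\,(n\kappa/\varepsilon)^\beta\le K_0(\varepsilon)\le C_\beta\,n\kappa\,(n\kappa/\varepsilon)^\beta .$$

The proof is in Appendix A.2. The first pair of bounds matches for bounded $\kappa$ and $\log J\le n$. In that range, the source's factors $1/p$ and $2$ are optimal up to constants.

The third factor improves to $1/p_0$ and no further. By Jensen's inequality, $1/p_0\le1+e^{\sigma^2/2+\delta}$, the square root of the source's factor. The quantity $p_0$ already appears in the source's inequality (21), before it is relaxed.

## 4 METHODS THAT OVERRULE THE ORACLE

### 4.1 The sigmoid with a bias

**Theorem 6.** Let $\kappa\ge3$, $r_0=1$ and $\varepsilon\le10^{-5}$. Let $\rho(t)=(1+e^{\delta-t})^{-1}$ for $t>0$, where $\delta\ge0$.

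(a) If $R\le c\,n^2/\varepsilon^2$, then $K_R(\varepsilon)\ge c\,ne^\delta$.

(b) $K_\infty(\varepsilon)\le C_\kappa\big(n^2/\varepsilon^2+\log^2(2+\delta)\big)$.

The two parts are proved in Appendices A.3 and A.4. The method in (b) keeps resetting the center to a decoy whose gap is about $\delta$, which cancels the bias.

Since overrules cannot outnumber calls, the theorem locates a threshold. For $\delta=n$ and fixed $\kappa,\varepsilon$, the complexity is exponential in $n$ when $R\le cn^2/\varepsilon^2$, and is $O(n^2)$ when $R\ge C_\kappa n^2/\varepsilon^2$.

### 4.2 Vanishing sensitivity

**Theorem 7.** Let $\kappa\ge3$, $r_0=1$ and $\varepsilon\le10^{-5}$, and let $\rho$ be given by (4). For every $R\ge0$, with $S=\min\{R+1,\sqrt n\}$,
$$c_\beta\,n\left(\frac n{S\varepsilon}\right)^\beta\le K_R(\varepsilon)\le C_{\beta,\kappa}\,n\left(\frac n{S\varepsilon}\right)^\beta .$$

The two bounds are proved in Appendices A.3 and A.4. The upper bound uses calls with one challenger. Each overrule moves the user to a random perturbation of the method's current estimate. The method then reshuffles and slowly shrinks the perturbation. One deliberate loss thus pays for about $n/S$ informative gains of size about $S\varepsilon/n$.

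## 5 THE FINAL COMPLEXITY TABLE

| Oracle | Source, Theorem 19 | Optimal order for $R=0$ | With overrules |
|---|---|---|---|
| Constant | $nJ/p$ | $nJ/p$ | not studied |
| Sigmoid | $nJ$ | $nJ$ | not studied |
| Sigmoid with noise | $(1+e^{\sigma^2/2+\delta})^2nJ$ | $nJ/p_0$ | not studied |
| Bias $\delta\ge0$ only | $e^{2\delta}nJ$ | $e^\delta nJ$ | $O(n^2/\varepsilon^2+\log^2(2+\delta))$ for $R=\infty$ |
| Oracle (4) | not covered | $n(n/\varepsilon)^\beta$ | $\Theta\big(n(n/(S\varepsilon))^\beta\big)$ |

Table 1: Numbers of calls for fixed $\kappa\ge3$ and $\beta$, with $r_0=1$, $\varepsilon\le10^{-5}$ and $\log J\le n$.

The factor $\kappa$ between Theorems 3 and 4 remains open. It is present even for exact comparisons, where the unrestricted method of (Lobanov, 2026) achieves $\sqrt\kappa$. We do not claim tight bounds for the source's convex and non-convex classes.

## REFERENCES

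Anonymous. Three-point method with zero-order oracle that inexactly and randomly compares function values. Manuscript under double-blind review, n.d.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4):2726–2749, 2020.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

S. L. Cotter, G. O. Roberts, A. M. Stuart, and D. White. MCMC methods for functions: Modifying old algorithms to make them faster. *Statistical Science*, 28(3):424–446, 2013.

C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist selection weaken the performance of evolutionary algorithms? arXiv:1508.06802, 2015.

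A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

K. G. Jamieson, R. D. Nowak, and B. Recht. Query complexity of derivative-free optimization. In *NIPS*, 2012.

A. Lobanov. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260, 2026.

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *PPSN IX*, 2006.

## A APPENDIX

**Claim 8 (Standard inequalities).**

1. (Gaussian Poincaré.) If $u\sim N(0,I)$ and $\phi$ is continuously differentiable, then $\operatorname{Var}\phi(u)\le\mathbb E\|\nabla\phi(u)\|^2$.
2. (Paley–Zygmund.) If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
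3. (Fano.) Suppose an event has probability at least $1/2$ under the joint law of $(v,Y)$ and at most $\alpha$ under the product of the marginals. Then the mutual information satisfies $I(v;Y)\ge\frac12\log(1/\alpha)-\log2$.

In every lower bound we take $x^0=0$ and draw $f$ from a prior. By fixing its random seed and padding its calls, we may assume that the method is deterministic, makes exactly $K$ calls, and has average success probability at least $1/2$. A reply string over $\{-,0,+\}$ then determines all queried points and the output, independently of $f$.

### A.1 Proof of Theorem 3

Put $\nu=(n-1)/2\ge12$ and $m=n/10\le\nu/4$. Let $\theta$ be uniform on the unit sphere, let $D=\sqrt{2F/\lambda}$, and define
$$f_\theta(x)=\tfrac\lambda2(\langle x,\theta\rangle-D)^2+\tfrac L2\big(\|x\|^2-\langle x,\theta\rangle^2\big).$$
Then $f_\theta(0)=F$ and $f_\theta^*=0$. Fix $x\ne0$ and let $\gamma=\langle x,\theta\rangle/\|x\|$. Minimizing $f_\theta$ along the ray through $x$ gives
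$$F-f_\theta(x)\le F\,\frac{\gamma_+^2}{\gamma^2+\kappa(1-\gamma^2)}. \tag{5}$$
The density of $1-\gamma^2$ is proportional to $t^{\nu-1}(1-t)^{-1/2}$. Substituting $t=bt'$ in its integral over $[0,b]$ gives
$$\mathbb P(\gamma>0,\ 1-\gamma^2\le b)\le\tfrac12b^\nu,\qquad 0<b\le1. \tag{6}$$

Let $q=\Psi(m,\kappa,F)$, and let $|w|$ be the number of moves in a reply string $w$. A string of positive probability has positive gains $g_i$, whose sum is at most $F$. Therefore
$$\mathbb P_\theta(w)\le\prod_i\rho(g_i)\le q^{|w|}\prod_i(1+\kappa g_i/F)^m. \tag{7}$$
The weights $q^{|w|}$ of the strings of length $K$ sum to at most $(1+2q)^K\le e^{2qK}$. The same holds for strings of length at most $K$ that end in a move, because padding them with zeros is injective.

**(a)** Take $F=2\varepsilon$ and put $Z(x)=1+\kappa(F-f_\theta(x))_+/F$. By (5), $Z(x)\le1/(1-\gamma_+^2)$. Hence (6) gives $\mathbb P(Z(x)\ge z)\le\frac12z^{-\nu}$ for $z>1$. Integrating this tail, for every fixed $x$,
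$$\mathbb E\big[Z(x)^m\mathbf 1_{Z(x)\ge3/2}\big]\le\frac{\nu}{2(\nu-m)}(3/2)^{m-\nu}\le\tfrac23(3/2)^{-3\nu/4}. \tag{8}$$

Success implies $Z(\hat x)\ge3/2$. If some iterate has $Z\ge3/2$, cut the reply string at the first such iterate and call that iterate $x_w$. Otherwise keep the whole string and put $x_w=\hat x$.

In the first case, the gains before the last sum to less than $F/(2\kappa)$, and the last is at most $F-f_\theta(x_w)$. In the second case, all gains sum to less than $F/(2\kappa)$. In both cases (7) gives
$$\mathbb P_\theta(w)\le q^{|w|}e^{m/2}Z(x_w)^m.$$
Sum over both families of strings and use (8):
$$\tfrac12\le\tfrac43\,e^{2qK+\nu/8}(3/2)^{-3\nu/4}\le\tfrac43\,e^{2qK-\nu/6}.$$
Thus $2qK\ge\nu/6-1\ge\nu/12\ge n/25$.

**(b)** Use the same family with $L$ replaced by $\lambda$, so that (5) and (7) hold with $\kappa=1$. The gains sum to at most $F$, so $\mathbb P_\theta(w)\le q^{|w|}e^m$. By (5) and (6), a fixed output succeeds with prior probability at most $\frac12(\varepsilon/F)^\nu$. Hence
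$$2qK\ge\nu\log(F/\varepsilon)-m\ge\tfrac n3\log(F/\varepsilon),$$
where we used $\nu\ge0.48n$ and $F\ge2\varepsilon$. □

### A.2 Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Run stages $j=J-1,\dots,0$, with the lengths $N_j$ given by the terms of (3). Stage $j$ is to reduce the gap from $2F$ to $F=F_j$.

Let $q=\Psi(n,\kappa,F/8)$. Since $\rho$ is nondecreasing and $(1+1/n)^n\le e$, we can choose $t\in[F/(8n\kappa),F/8]$ such that, with $z=\kappa t/F$,
$$\rho(t)(1+8z)^{-n}\ge q/3.$$
We now choose the stepsize so that, at any $x$ with gap in $(F,2F]$, a challenger gains at least $t$ with probability at least $\frac1{10}(1+8z)^{-n}$.

*Case $z\le1/4$.* Take $\alpha=\sqrt{2t/L}$, and let $\gamma$ be the cosine between $s$ and $\nabla f(x)$. By smoothness and $\|\nabla f(x)\|^2\ge2\lambda F$, the better challenger gains at least $2t|\gamma|/\sqrt z-t$. It therefore suffices that $|\gamma|\ge\sqrt z$.

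By log-convexity of $\Gamma$, the density of $|\gamma|$ at $a$ is
$$\frac{2\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-a^2)^{(n-3)/2}\ge2\sqrt{\frac{n-2}{2\pi}}\,(1-a^2)^{(n-3)/2}.$$
On $[\sqrt z,\sqrt z+n^{-1/2}]\subset[0,0.7]$, the last factor is at least $e^{-na^2}\ge e^{-2nz-2}$. The required probability is thus at least $\frac1{10}e^{-2nz}\ge\frac1{10}(1+8z)^{-n}$.

*Case $z>1/4$.* Let $y=x+(2t/F)(x^*-x)$. By convexity, $f(y)\le f(x)-2t$. By smoothness, every point of the half-ball
$$\{y+w:\ \|w\|\le\sqrt{2t/L},\ \langle\nabla f(y),w\rangle\le0\}$$
has value at most $f(x)-t$. Since $\|x-x^*\|\le2\sqrt{F/\lambda}$, this set lies within distance $D=\sqrt{2t/L}\,(1+\sqrt{8z})$ of $x$.

Take $\alpha=DU^{1/n}$ with $U$ uniform on $[0,1]$. Then $x+\alpha s$ is uniform in the ball of radius $D$ about $x$. It hits the half-ball with probability at least $\frac12(1+\sqrt{8z})^{-n}\ge\frac12(1+8z)^{-n}$.

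*Length of a stage.* Call a step good if it gains at least $t$ or the gap is already at most $F$. Given the past, each step is good with probability at least $q/30$. If the stage fails, its number $X$ of good steps is less than $F/t\le8n\kappa$. The failure probability is therefore at most
$$e^{8n\kappa}\,\mathbb Ee^{-X}\le e^{8n\kappa-qN_j/60}\le(j+2)^{-3}.$$
These probabilities sum to less than $1/4$. □

**Proof of Corollary 5.** Every oracle in (1) satisfies $p_0\le\rho(t)\le e^tp_0$ for $t>0$. So $\Psi\ge p_0$ always. For $t\le r_0\le n/15$ we have $(1+t/r_0)^{n/10}\ge2^{nt/(10r_0)}\ge e^t$, and hence $\Psi(n/10,1,r_0)=p_0$. Apply Theorems 3(b) and 4.

For (4) and $m\ge\beta$, Bernoulli's inequality gives $(1+z)^m\ge(mz/\beta)^\beta$. Hence $\Psi(m,\kappa,F)\le(\beta F/(m\kappa))^\beta$. Also,
$$\Psi(n,\kappa,F_j/8)\ge e^{-1}\rho\big(F_j/(8n\kappa)\big)\ge c\,(F_j/(n\kappa))^\beta.$$
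Apply Theorems 3(a) and 4, and sum the convergent series in $j$. □

### A.3 Lower bounds with overrules

**The hard family.** As in (Shamir, 2013), we perturb a quadratic coordinatewise. We also cut the perturbation off far from the minimizer.

Put $F=10^5\varepsilon\le1$, and rescale $x$ so that $\lambda=F/(2n)$. For $v$ uniform on $[-\frac13,\frac13]^n$, let
$$f_v(x)=\frac Fn\Big(\tfrac12\|x\|^2-\chi\Big(\frac{\|x\|}{A\sqrt n}\Big)\sum_{i=1}^nv_i\sin x_i\Big).$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

The sum, its gradient and its Hessian are bounded by $n/3$, $\sqrt n/3$ and $1/3$. The gradient and Hessian of the cutoff are $O(1/(A\sqrt n))$ and $O(1/(A^2n))$. Their product therefore has Hessian norm at most $1/3+O(1/A)$, which is at most $1/2$ for a large absolute constant $A\ge1$.

Thus $f_v$ is $\lambda$-strongly convex and $3\lambda$-smooth. Moreover $|f_v-f_0|\le F/3$, so the initial gap is at most $1$.

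The minimizer lies in $[-\frac13,\frac13]^n$ and satisfies $v_i=x_i^*/\cos x_i^*$. This map is $1.2$-Lipschitz on the cube. A successful output is within $2\sqrt{n\varepsilon/F}$ of $x^*$, and so is its projection onto the cube. The values of $v$ for which a fixed $\hat x$ succeeds thus lie in a ball of radius $2.4\sqrt{n\varepsilon/F}$. A ball of radius $a\sqrt n$ has volume at most $(2\pi ea^2)^{n/2}$, so
$$\mathbb P_v(\hat x\text{ succeeds})\le(230\,\varepsilon/F)^{n/2}\le e^{-3n}. \tag{9}$$

Let $\mathcal B=\{\|x\|\le2A\sqrt n\}$ and $B=2A^2+1$. Call a center *high* if $f_0(x)\ge BF$, and *low* otherwise. An *entry* is a pair consisting of a high center and a challenger in $\mathcal B$. We use three facts.

- **(P1)** For a high center and a challenger outside $\mathcal B$, the gain does not depend on $v$.
- **(P2)** The gain of an entry is within $F/3$ of its gain $g_0$ under $f_0$, and $g_0\ge F$. At most $R$ entries are accepted. Indeed, values in $\mathcal B$ are below $BF$, so a run that has visited $\mathcal B$ never has a high center again, and $x^0\in\mathcal B$.
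- **(P3)** A low center has gap at most $(B+1)F$. Hence the moves from low centers in one run gain at most $(B+1)F$ in total.

We also need to bound the information in one reply.

**Lemma 9.** Let $Z$ be a bounded random variable and $p:\mathbb R\to[0,1]$ a nondecreasing function. Given $Z$, let $Y\sim\mathrm{Bernoulli}(p(Z))$. Put $W=\operatorname{Var}(\mathbb E[Z\mid Y])$.

(a) If $\psi=\arcsin\sqrt p$ satisfies $\psi(z+1)-\psi(z)\le\sqrt H$ for all $z$, then $I(Z;Y)\le W+333H$.

(b) If $\log\frac{p(Z)}{1-p(Z)}=b+\tau Z$ almost surely, for constants $b$ and $\tau\ge0$, then $I(Z;Y)\le W+\tau^2\,\mathbb EY/4$.

**Proof.** Write $I=I(Z;Y)$, $P=p(Z)$, $\bar p=\mathbb EP$ and $\omega=\sqrt{\bar p(1-\bar p)}$. We may assume $\omega>0$. Then $I=\mathbb E\,\mathrm{KL}(P\|\bar p)$, where KL is the divergence between Bernoulli laws. Since $Y$ is binary, $\operatorname{Cov}(Z,Y)=\omega\sqrt W$.

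For (b), bound KL by its symmetrization. This gives
$$I\le\tau\operatorname{Cov}(Z,Y)=\tau\omega\sqrt W\le W+\tau^2\bar p/4.$$

For (a), apply $\log r\le r-1$ with $r=\sqrt{a/b}$ to obtain
$$a\log(a/b)-a+b\le2|a-b|\,|\sqrt a-\sqrt b|/\sqrt b.$$
Add this inequality for the two outcomes. Since sine and cosine are $1$-Lipschitz,
$$\mathrm{KL}(P\|\bar p)\le\frac3\omega\,|P-\bar p|\,\big|\psi(Z)-\arcsin\sqrt{\bar p}\big|.$$
Choose $z_0$ with $p\le\bar p$ to its left and $p\ge\bar p$ to its right. The last factor is then at most $\sqrt H(|Z-z_0|+1)$, and
$$\mathbb E\,|P-\bar p||Z-z_0|=\operatorname{Cov}(Z,Y)=\omega\sqrt W.$$
If $\bar p\le1/2$, the bound $(\sqrt P-\sqrt{\bar p})^2\le\mathrm{KL}(P\|\bar p)$ gives
$$\mathbb E|P-\bar p|=2\mathbb E(\bar p-P)_+\le4\sqrt{\bar p}\ \mathbb E|\sqrt P-\sqrt{\bar p}|\le6\omega\sqrt I.$$
For $\bar p>1/2$, apply the same argument to $1-P$. Consequently
$$I\le3\sqrt{HW}+18\sqrt{HI}\le3\sqrt{HW}+I/2+162H.$$
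Thus $I\le6\sqrt{HW}+324H\le W+333H$. □

To apply the lemma, generate each call from one acceptance bit per challenger, independently given $v$ and the query. At most one of the bits can equal $1$, so this reproduces the oracle. There are at most $2K$ bits.

The gain behind each bit has the form $b+(2F/\sqrt n)Z$, where $Z=\langle v,w\rangle$, $\|w\|\le1$, and $b,w$ are determined by earlier bits. Let $I_k$ and $W_k$ be the quantities of Lemma 9 for bit $k$, conditional on earlier bits.

The posterior means of $v$ form a martingale, and $W_k$ is at most the conditional mean square of its $k$-th increment. Orthogonality of increments gives the first bound below. The chain rule, Fano's inequality and (9) give the second:
$$\sum_k\mathbb EW_k\le\mathbb E\|v\|^2=\frac n{27},\qquad\sum_k\mathbb EI_k\ge\frac{3n}2-\log2\ge n. \tag{10}$$

**Proof of Theorem 6(a).** The bits covered by (P1) carry no information.

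The gain of an entry is positive for every $v$, so Lemma 9(b) applies with $\tau=2F/\sqrt n$. By (P2), the expected acceptance probabilities of all entries sum to at most $R$.

At a low center the gain is at most $B+1$. We may therefore replace $\rho$ by $\min\{\rho,\rho(B+1)\}$ and apply Lemma 9(a) with $H\le Ce^{-\delta}$.

Substituting these bounds in (10),
$$n\le\frac n{27}+\frac{RF^2}n+CKe^{-\delta}.$$
If $R\le n^2/(2F^2)$, this forces $K\ge cne^\delta$. □

**Proof of the lower bound in Theorem 7.** Here $\arcsin\sqrt{\rho(t)}=\arctan(t_+^{\beta/2})$. Since $\beta\le2$, Lemma 9(a) applies to every bit with $H=(2F/\sqrt n)^\beta$. By (10), $K\ge c\,n(\sqrt n/\varepsilon)^\beta$ for every $R$.

It remains to treat $R+1\le\sqrt n$. Put $\tau=(R+1)(B+1)F/n$ and $q=\tau^\beta$. Then $\rho(t)\le t^\beta\le qe^{t/\tau}$ for $t>0$. Assign weights to replies, independently of $v$, as follows.

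- At a low center, each move has weight $q$ and staying has weight $1$.
- At a high center, a move outside $\mathcal B$ has its true probability as weight, and an entry has weight $\rho(g_0-F/3)$. Staying has weight $1$ minus the move weights.

At a high center the move weights are at most the true probabilities. So the weight of staying is always at least its true probability. The product weights of all reply strings sum to at most $(1+2q)^K\le e^{2qK}$.

By (P2) and $\rho(2t)\le4\rho(t)$, an accepted entry has probability at most four times its weight. By (P3), the moves from low centers gain at most $n\tau$ in total. For every $v$, the probability of a string is therefore at most $4^Re^n\le e^{2n}$ times its weight.

Together with (9), this gives $\frac12\le e^{2qK-n}$. Hence
$$K\ge\frac n{3q}\ge c\,n\Big(\frac n{(R+1)\varepsilon}\Big)^\beta.\qquad\square$$

### A.4 Upper bounds with overrules

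Both methods use normalized gradient descent with one-point direction estimates in the style of (Flaxman et al., 2005).

In stage $j$, put $F=F_j<1$ and $G=\sqrt{\lambda F}$. Call $x$ *active* if its gap is at most $2F$ and $g=\nabla f(x)$ satisfies $\|g\|\ge G$. An active point also has $\|g\|\le2\sqrt\kappa\,G$. With $\hat g=g/\|g\|$, define the convex cone
$$\mathcal C=\{-a\hat g+w:\ w\perp\hat g,\ \|w\|\le a/4\}.$$

**Lemma 10.** Suppose a procedure at any active point of stage $j$ returns a random vector $V$ with
$$\mathbb EV\in\mathcal C,\qquad a:=-\langle\mathbb EV,\hat g\rangle>0,\qquad\mathbb E\|V\|^2\le M_ja^2.$$
Starting from gap at most $F_{J'}$, stages $J'-1,\dots,0$ can reach gap $\varepsilon$ with probability at least $7/8$. Stage $j$ uses the procedure at most $C\kappa^2(j+2)^2M_j$ times.

**Proof.** Each stage has $\lceil6\kappa\rceil$ steps. At each step, average $\lceil1000\kappa(j+2)^2M_j\rceil$ independent copies of $V$. Move a distance $G/(3L)$ along the average, or stay if it is zero.

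By Chebyshev's inequality and a union bound, with probability at least $7/8$ every average taken at an active point is within $a/4$ of its mean. It is then within $a/2$ of $-a\hat g$, so its cosine with $-\hat g$ exceeds $3/4$. The step decreases $f$ by at least $(\frac14-\frac1{18})G^2/L\ge F/(6\kappa)$.

If instead $\|g\|<G$, the gap is below $F/2$ and the step increases it by at most $7F/18$. In both cases the new gap is at most the larger of $F$ and the old gap minus $F/(6\kappa)$. Each stage therefore ends with gap at most $F$. □

**Lemma 11.** Let $x$ be active, $\zeta\sim N(0,I)$ and $E=\{\|\zeta\|\le2\sqrt n\}$. Let $y=\bar y+h\zeta$, where $h>0$ and $\|\bar y-x\|+2h\sqrt n\le G/(5L)$. Fix $b\in\mathbb R$ and a nondecreasing $\varphi:\mathbb R\to[0,1]$. Put
$$T=b-f(y),\qquad Y\sim\mathrm{Bernoulli}(\varphi(T)),\qquad V=Y\zeta\mathbf 1_E.$$
Let $N=\langle\zeta,\hat g\rangle$, and let $T'$ be the value of $T$ at $\zeta-2N\hat g$. Then $\mathbb EV\in\mathcal C$, we have $|T-T'|\ge hG|N|$ on $E$, and
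$$-\langle\mathbb EV,\hat g\rangle=\tfrac12\,\mathbb E\big[|N|\,|\varphi(T)-\varphi(T')|\,\mathbf 1_E\big]. \tag{11}$$

**Proof.** On the ball of radius $G/(5L)$ about $x$ we have $\|\nabla f-g\|\le\|g\|/5$. So $f$ is nondecreasing there along every unit vector $e$ with $\langle e,\hat g\rangle\ge1/5$.

Reflecting $\zeta$ in $e^\perp$ preserves its law and the event $E$. If $T_e$ is the reflected value of $T$, then
$$\langle\mathbb EV,e\rangle=\tfrac12\,\mathbb E\big[\langle\zeta,e\rangle(\varphi(T)-\varphi(T_e))\mathbf 1_E\big],$$
and the integrand is nonpositive.

Taking $e=\hat g$ gives (11). The derivative of $f$ along $\hat g$ is at least $4G/5$ on the ball, which gives the bound on $|T-T'|$. Finally, write $\mathbb EV=-a\hat g+w$ with $w\perp\hat g$. If $w\ne0$, taking $e=(\hat g+4w/\|w\|)/\sqrt{17}$ gives $4\|w\|\le a$. □

**Proof of Theorem 6(b).**

*Finding a decoy.* Fix a unit vector $e$. Let $Q(t)=f(x^0+te)-f(x^0)$ and $D=4\sqrt{L(\delta+5)}/\lambda$. Since $\|\nabla f(x^0)\|\le\sqrt{2L}$, we have $Q(D)\ge\delta+5$, and the Lipschitz constant of $Q$ on $[0,D]$ is at most $19\kappa^2(\delta+5)/D$.

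Offering $x^0$ against the center $x^0+te$ gives a bit with mean $\rho(Q(t))$. The values $\rho(\delta+3.5)$ and $\rho(\delta+4.5)$ differ by an absolute constant. Repeating the call therefore distinguishes $Q(t)\le\delta+3.5$ from $Q(t)\ge\delta+4.5$.

Bisect $[0,D]$ with this test, maintaining $Q\le\delta+4.5$ at the left end and $Q\ge\delta+3.5$ at the right end. Either answer is acceptable between the two thresholds. After $\ell=O(\log(\kappa(\delta+2)))$ bisections, $Q$ varies by at most $1/2$ on the interval. With $O(\log(2\ell))$ calls per test, the left end gives, with probability at least $7/8$, a point $z$ such that
$$\delta+3\le f(z)-f(x^0)\le\delta+5.$$

*Descending.* At an active $x$, offer $y=x+h\zeta$ against the center $z$, with $h=G/(10L\sqrt n)$. Apply Lemma 11 with $b=f(z)$ and $\varphi=\rho$.

On $E$, smoothness shows that $y$ and its reflection have gap at most $2.5$. Thus $T,T'\in[\delta+0.5,\delta+6]$, where $\rho'\ge c$. By (11), $a\ge chG\ge cF/(\kappa\sqrt n)$.

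Since $\mathbb E\|V\|^2\le n$, Lemma 10 applies with $M_j=C\kappa^2n^2/F_j^2$. Summing over $j$ gives $C\kappa^4n^2/\varepsilon^2$ calls. The total failure probability is at most $1/4$. □

**Proof of the upper bound in Theorem 7.** Constants in this proof may depend on $\beta$ and $\kappa$. If $S$ is bounded by such a constant, Corollary 5 suffices. We may therefore assume that $S$, and hence $n$, is large.

*One run.* Fix an active $x$ and an integer $m\in[\sqrt n,n]$. Set
$$\tau=\frac Fm,\qquad\eta=\frac{\sqrt n}m,\qquad h_0=\frac G{20L\sqrt n},\qquad h_k=h_0\sqrt{1-\frac k{2m}}.$$
Draw independent standard Gaussian vectors $u_0,\zeta_1,\dots,\zeta_m$, and put
$$u_k=\sqrt{1-\eta^2}\,u_{k-1}+\eta\zeta_k,\qquad y_k=x+h_ku_k.$$
This Gaussian-preserving recursion is familiar from sampling (Cotter et al., 2013).

Use one overrule to make $y_0$ the center. For $k=1,\dots,m$, offer the single challenger $y_k$ until it is accepted, at most $\nu=\lceil3\tau^{-\beta}\rceil$ times. Let $T_k$ be its gain over the current center and $Y_k$ its acceptance indicator. The acceptance probability is $\varphi(T_k)$, where
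$$\varphi(t)=1-(1+t_+^\beta)^{-\nu}.$$
Return $V=\sum_kY_k\zeta_k\mathbf 1_{E_k}$, where $E_k=\{\|u_{k-1}\|,\|\zeta_k\|\le2\sqrt n\}$. The run uses at most $4m(m/F)^\beta$ calls.

*The offers improve at the scale $\tau$.* Let $X_k=f(y_{k-1})-f(y_k)$. For a standard Gaussian $u$,
$$\frac d{dh}\mathbb Ef(x+hu)=\mathbb E\langle\nabla f(x+hu)-g,u\rangle\in[\lambda nh,Lnh].$$
Hence $c\tau\le\mathbb EX_k\le C\tau$.

Put $b_k=h_{k-1}-h_k\sqrt{1-\eta^2}\in[0,2h_0\eta]$. The gradients of $X_k$ with respect to $\zeta_k$ and $u_{k-1}$ are
$$-h_k\eta\nabla f(y_k)\qquad\text{and}\qquad h_{k-1}\big(\nabla f(y_{k-1})-\nabla f(y_k)\big)+b_k\nabla f(y_k).$$
In root mean square, $\|\nabla f(y_k)\|$ is at most $CG$ and $\|y_{k-1}-y_k\|$ is at most $3h_0\eta\sqrt n$. Both gradients thus have root mean square at most $Ch_0\eta G\le C\tau$. The Gaussian Poincaré inequality gives $\mathbb EX_k^2\le C\tau^2$.

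*A constant fraction of the gains have order $\tau$.* We have $T_1=X_1$ and
$$T_{k+1}=(1-Y_k)T_k+X_{k+1}.$$
Since $1-\varphi(t)\le1/4$ for $t\ge\tau$,
$$\|(T_{k+1})_+\|_{L^2}\le\tfrac12\|(T_k)_+\|_{L^2}+C\tau.$$
So $\mathbb E(T_k)_+^2\le C\tau^2$ for all $k$. Summing the recursion also gives
$$\sum_kX_k=\sum_{k<m}Y_kT_k+T_m\le\sum_k(T_k)_+.$$
For an independent uniform index $k$, it follows that $\mathbb E(T_k)_+\ge c\tau$. By the Paley–Zygmund and Markov inequalities, there are constants $c_1,C_1,p_1>0$ such that
$$\mathbb P(c_1\tau\le T_k\le C_1\tau)\ge2p_1. \tag{12}$$

*The run estimates the descent direction.* Condition on everything before step $k$. If $\|u_{k-1}\|\le2\sqrt n$, Lemma 11 applies with $h=h_k\eta$. Otherwise the $k$-th term of $V$ is zero. Thus $\mathbb EV\in\mathcal C$.

By Chebyshev's inequality, $E_k$ fails with probability at most $1/n\le p_1$. The variable $N=\langle\zeta_k,\hat g\rangle$ is standard normal. So with probability at least $p_1/2$, the event in (12), the event $E_k$ and the inequality $|N|\ge p_1/2$ all hold. In that case $|T_k-T_k'|\ge c\tau$.

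Since $\tau\le1$,
$$\frac d{dt}\varphi(\tau t)\ge3\beta t^{\beta-1}e^{-5t^\beta}\qquad(t>0).$$
Hence $|\varphi(T_k)-\varphi(T_k')|\ge c$ on the same event. Summing (11) over $k$ gives $a\ge cm$.

Each term of $V$ has second moment at most $n$ and conditional mean of norm at most $1$. Splitting $V$ into a martingale and a sum of conditional means gives
$$\mathbb E\|V\|^2\le2mn+2m^2\le4mn.$$
Lemma 10 therefore applies with $M_j=Cn/m$. Stage $j$ uses at most
$$C(j+2)^2\,n/m\ \text{ overrules}\qquad\text{and}\qquad C(j+2)^2\,n\,(m/F_j)^\beta\ \text{ calls}. \tag{13}$$

*Allocating the overrules.* Let $S'=S/C_2\ge1$ for a large constant $C_2$. Perform the stages with $2^j\ge S'$ by STP, as in Theorem 4. They need no overrules and, by the proof of Corollary 5, at most $Cn(n/(S\varepsilon))^\beta$ calls.

In the remaining stages use the runs above with $m=\lceil2^{j/2}n/S'\rceil\in[\sqrt n,n]$. By (13), their overrules number at most
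$$CS'\sum_j(j+2)^22^{-j/2}\le S/2\le R$$
when $C_2$ is large enough. Their calls number at most
$$Cn\Big(\frac n{S\varepsilon}\Big)^\beta\sum_j(j+2)^22^{-j\beta/2}\le Cn\Big(\frac n{S\varepsilon}\Big)^\beta.$$
The failure probability is at most $1/4+1/8<1/2$. □
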